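\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\Loc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Non-Interpolation in Stochastic Optimization:\\ A Universal Lower Bound and a Reduction that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for stochastic Polyak stepsizes have two terms. One is the rate under interpolation. The other is proportional to $\sigma_B^2$, the gap between the optimal value and the expected optimum of a minibatch of size $B$. We show that a decomposition of this kind, with $B$ proportional to the whole sample budget $K$, describes the sample complexity of stochastic optimization without any assumption of convexity, smoothness or finite dimension. First, $\sigma_B^2$ is a lower bound at every problem: even a method designed for that problem has error at least $\sigma^2_{400K}/3$ on a slight random reweighting of it. Second, for bounded losses this bound can be attained without knowing the problem. We turn any method for interpolated feasibility problems into one for general problems, with error $\sigma^2_{K/65}/2$ plus, up to a logarithm, the average error of the original method. It follows that, for every class of bounded losses defined by its sublevel sets, the minimax error is the minimax error under interpolation plus the largest value of $\sigma_K^2$. This holds up to constants in $K$ and logarithms on the first term. The reduction is statistical and is not computationally efficient in general.
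\end{abstract}

\section{Introduction}
Let $\X$ be a set of decisions and let $P$ be a distribution over loss functions $f_\xi:\X\to\R$. We study the problem
\begin{equation}\label{eq:main}
\min_{x\in\X}\ \big[f(x)=\E_{\xi\sim P}f_\xi(x)\big].
\end{equation}
A finite sum is the case where $P$ is uniform on finitely many functions. We write $f^*=\inf f$, and $x^*$ denotes a minimizer when one exists. The problem is \emph{interpolated} if one point minimizes almost every $f_\xi$.

Under interpolation, stochastic gradient descent with the stochastic Polyak stepsize (SPS) solves smooth convex problems with almost no tuning \cite{loizou}. Otherwise it reaches only a neighborhood of the solution. Orvieto, Lacoste-Julien and Loizou \cite{orvieto} traced this failure to a bias in the dynamics. They proposed DecSPS, which converges exactly at an inverse square root rate. Their stated goal is a method that uses no problem constants and performs like one tuned to the problem.

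We take this goal in a strong sense, allowing the tuned competitor to be \emph{any} method. We then need to know how much the lack of interpolation costs on a given problem. We show that the answer is the quantity that already measures the neighborhood of SPS.

\subsection{Background and Technical Preliminaries}
A minibatch $\SC$ consists of $B$ independent samples. Its average loss is $f_\SC$, and $f_\SC^*=\inf f_\SC$. Following \cite{loizou,orvieto}, define
\begin{equation}
\sigma_B^2=\sigma_B^2(P):=f^*-\E f_\SC^*.
\end{equation}
This quantity is nonnegative, is non-increasing in $B$ \cite{mak}, and vanishes under interpolation. Its definition involves no norm and no gradient.

\paragraph{Standing assumptions.} We assume that $\E|f_\xi(x)|<\infty$ for each $x$ and that $\E\inf f_\xi>-\infty$. Thus $\sigma_1^2<\infty$. Losses are jointly measurable in $(\xi,x)$, and all infima, suprema and methods below are assumed measurable.

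\paragraph{Methods and their error.} A method receives $K$ independent sampled functions, may evaluate them anywhere, and returns a possibly random $\hat x\in\X$. Its \emph{error} is $\E f(\hat x)-f^*$. Throughout, $K$ counts samples and $T$ counts iterations.

\subsection{Main Contributions}
The analyses of SPS and DecSPS raise two questions about $\sigma_B^2$.
\begin{description}
\item[Question (1):] Is it a feature of Polyak stepsizes, or does it limit every method?
\item[Question (2):] Is it the \emph{only} cost of leaving the interpolated regime, when the optimal losses $f_\xi(x^*)$ are unknown?
\end{description}
Our answers are listed below and in Table~\ref{tab}.
\begin{itemize}
\item In \S\ref{sec:lower} we answer Question (1). Near every problem, every method has error at least $\sigma^2_{400K}/3$. The bound has no remainder term and holds for all $K$.
\item In \S\ref{sec:counter} we show that Question (2) needs care. The bound $O(LD^2/K+\sigma_K^2)$ suggested by the SPS analysis is false for every method.
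\item In \S\ref{sec:ew} we prove that constant-stepsize entropic mirror descent has the noise term of DecSPS, of order $\sigma_B^2/\sqrt T$, on nonconvex problems too. Its other term improves with $B$, so a constant number of iterations suffices.
\item In \S\ref{sec:gt} we prove our main theorem, a black-box reduction from general problems to interpolated feasibility problems at the price $\sigma_B^2/2$, with $B=K/65$.
\item In \S\ref{sec:minimax} we deduce a two-sided description of the minimax error of every class defined by its sublevel sets. This answers Question (2).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Source}&\textbf{Assumptions}&\textbf{Error, up to constant factors}\\
\midrule
SPS$_{\max}$&\cite{loizou}&convex, smooth&$D^2/(\alpha T)+(\gamma_b/\alpha)\sigma_B^2$\\
DecSPS&\cite{orvieto}&convex, smooth, bounded iterates&$(\tilde LD^2+\sigma_B^2)/\sqrt T$\\
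\midrule
Any method&Thm.~\ref{thm:lower}&none&at least $\sigma^2_{400K}$, locally\\
EW&Cor.~\ref{cor:ew}&convex, bounded domain and noise&$(Md/B+\sigma_B^2)/\sqrt T$\\
GT&Thm.~\ref{thm:main}&losses in $[0,1]$&$\sigma_B^2+\bar r_B\log B+1/B$, \ $B=K/65$\\
\bottomrule
\end{tabular}
\caption{Guarantees without interpolation. The symbols are defined in the corresponding sections. The quantity $\bar r_B$ is the average error of any chosen method on an interpolated feasibility problem.}
\label{tab}
\end{table}

\section{Background on the Polyak Neighborhood}
We recall the two guarantees that motivate this work. Neither is used in our proofs.

\begin{thm}[\cite{loizou} and {\cite[Thm.~1, Cor.~2]{orvieto}}]\label{thm:old}
Consider a finite sum of convex, $L$-smooth, lower bounded functions on $\R^d$. Let $\bar x^T$ be the average of the first $T$ iterates, and let $\gamma_b$ be the stepsize cap. SPS$_{\max}$ with $c=1$ satisfies
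\[
\E f(\bar x^T)-f^*\le\frac{\|x^0-x^*\|^2}{\alpha T}+\frac{2\gamma_b\sigma_B^2}{\alpha},\qquad \alpha=\min\Big\{\frac1{2L},\gamma_b\Big\}.
\]
Run DecSPS with $c_k=\sqrt{k+1}$ and exact minibatch optima. If its iterates stay within distance $D$ of $x^*$, then
\[
\E f(\bar x^T)-f^*\le\frac{2\tilde LD^2+2\sigma_B^2}{\sqrt T},\qquad \tilde L=\max\Big\{L,\frac1{2\gamma_b}\Big\}.
\]
\end{thm}

Both bounds need many iterations. With a budget $K=BT$ they therefore involve $\sigma_B^2$ only for $B\ll K$, and they do not say whether $\sigma_K^2$ is relevant.

\paragraph{Related work.} Later work on Polyak stepsizes obtains robustness to interpolation \cite{jiangstich}, studies the ideal stepsize that knows each $f_\xi(x^*)$ \cite{garrigos}, and shows that the neighborhood is real for particular update rules \cite{orabona}. Instance-wise lower bounds in stochastic optimization are known for convex problems in several forms: two-point bounds that are sharp in dimension one \cite{zhu}, asymptotic bounds \cite{duchiruan}, finite-sample bounds under smoothness and strong convexity \cite{jiangpan}, and bounds for linear objectives \cite{yangyuan}. Instance-dependent upper bounds usually rely on self-concordance \cite{frostig}, local Rademacher complexities \cite{bbm}, or margin-type conditions \cite{vanerven}. We are not aware of matching instance-wise bounds for arbitrary bounded losses. Appendix~\ref{app:related} discusses the closest results and credits the ideas we borrow.

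\section{The Neighborhood Is a Lower Bound}\label{sec:lower}
No lower bound holds at a single problem, because a method may simply output its minimizer. As usual in local minimax theory, we ask the method to withstand a small perturbation. Ours is a Bayesian bootstrap \cite{rubin} of a sample much larger than the budget.

\begin{definition}[Local risk]\label{def:loc}
Let $n=400K$. Draw $\xi_1,\dots,\xi_n$ independently from $P$, and independently draw $W$ uniformly from the probability simplex in $\R^n$. Set
\[
P'=\sum_{i=1}^nW_i\delta_{\xi_i},\qquad f'=\sum_{i=1}^nW_if_{\xi_i}.
\]
The local risk $\Loc_K(P)$ is the infimum of $\E[f'(\hat x)-\inf f']$ over all methods that \emph{know $P$} and receive $K$ independent samples from $P'$.
\end{definition}

The problem $P'$ uses only losses from $P$, so it inherits convexity, smoothness and every other property of the individual losses. The perturbation is also well below the sampling noise. Indeed, for all $x,y$,
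\[
\Var\big(f'(x)-f'(y)\big)=\frac{2}{n+1}\Var\big(f_\xi(x)-f_\xi(y)\big),
\]
which is at most $1/200$ of the variance of the estimate from $K$ samples.

\begin{thm}\label{thm:lower}
For every problem $P$ and every $K\ge1$, with $n=400K$,
\[
\frac13\,\sigma_n^2\ \le\ \Loc_K(P)\ \le\ \frac1n\sum_{m=1}^n\sigma_m^2 .
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. It shows that the part of the perturbation which the data reveal is dominated, up to a constant probability, by half of the full perturbation. Convexity of the optimal value in the weights then forces the method to lose a fixed fraction of what the perturbation offers.

\begin{remark}[The neighbors are not harder]\label{rem:neighbors}
If $\sigma_m^2$ is of order $m^{-a}$ with $0<a<1$, the two sides of Theorem~\ref{thm:lower} agree up to a constant. Moreover, if $\sigma_m^2(P)\le cm^{-a}$ for all $m$, then
\[
\E\,\sigma_B^2(P')\le \frac{cB^{-a}}{1-400^{a-1}}\qquad\text{for all }B\le K.
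\]
So the noise terms in our upper bounds keep their order on average over the neighborhood. This is also proved in Appendix~\ref{app:lower}.
\end{remark}

\section{A Limit of Euclidean Guarantees}\label{sec:counter}
Theorems~\ref{thm:old} and~\ref{thm:lower} suggest that smooth convex problems might admit the error $C(LD^2/K+\sigma^2_{K/C})$, where $D=\|x^0-x^*\|$. \emph{No method has such a guarantee.}

\paragraph{Counterexample.} Let $d=2K$, $a=d^{-1/2}$, $Q=[-a,a]^d$ and $x^0=0$. For $s\in\{-1,1\}^d$, consider the finite sum of the convex $1$-smooth functions
\[
f_j(x)=\tfrac12\dist(x,Q)^2-s_jx_j,\qquad j=1,\dots,d.
\]
Minimizing coordinate by coordinate gives
\begin{equation}\label{eq:conj}
\min_x\big\{\tfrac12\dist(x,Q)^2-\langle u,x\rangle\big\}=-a\|u\|_1-\tfrac12\|u\|^2 .
\end{equation}
The objective $f$ corresponds to $u=s/d$. Hence $f^*=-a-\frac1{2d}$, and $x^*=(a+1/d)s$ has norm at most $2$. A minibatch corresponds to a vector with $\|u\|_1=1$ and $\E\|u\|^2\le 1/B+1/d$. Therefore $\sigma_B^2\le\frac1{2B}$ for every $B$, and the proposed bound would be $O(1/K)$.

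Now draw $s$ uniformly. The samples reveal at most $d/2$ signs, and the others have conditional mean zero. By \eqref{eq:conj}, the conditional expectation of $f$ is everywhere at least $f^*/2$. So for some $s$ the error is at least $|f^*|/2\ge(8K)^{-1/2}$.

\medskip
The example is hard for a reason that $\sigma_B^2$ does not see: most new samples constrain a new coordinate. The rate $LD^2/K$ does not see it either. We will therefore measure the interpolated difficulty by \emph{how often} a new sample's constraint is violated.

\section{Attaining the Lower Bound}
We proceed in two steps. The first handles the noise, given an initial distribution over decisions. The second builds that distribution from a method for interpolated problems.

\subsection{Convergence from a given initial distribution}\label{sec:ew}
Write $\osc v=\sup v-\inf v$, and assume that $\osc(f_\xi-f)\le M$ almost surely. For losses in $[0,1]$ one can take $M=2$, even after adding an arbitrary common regularizer. Starting from a probability measure $\rho^0=\pi$ on $\X$, run entropic mirror descent, also called exponential weights:
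\begin{equation}\tag{EW}
\boxed{\ \rho^{k+1}(dx)\ \propto\ e^{-\gamma f_{\SC_k}(x)}\rho^k(dx),\qquad \gamma=\frac{B}{3M\sqrt T},\qquad \hat x\sim\rho^T.\ }
\end{equation}

\begin{thm}\label{thm:ew}
Let $B\ge1$, $T\ge64$, $\beta=\gamma T$ and $g=f-f^*$. Then EW satisfies
\begin{equation}\label{eq:ew}
\E f(\hat x)-f^*\le\frac{4\sigma_B^2}{\sqrt T}+\frac2\beta\log\frac{\int e^{-\beta g/4}\,d\pi}{\int e^{-\beta g}\,d\pi}.
\end{equation}
\end{thm}

The last term does not depend on the noise. It is at most $3/2$ times the error of the same iteration run on the exact objective with stepsize $\gamma/4$.

\begin{remark}[How $\sigma_B^2$ appears]
The proof (Appendix~\ref{app:ew}) never bounds the noise by its variance or its range. It replaces each group of $T$ samples by one sample with $2\sqrt T$ times the weight, and shows that this can only increase the expected log-partition function. What remains is a single minibatch of size $B$, whose effect is bounded through $f_\SC^*$.
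\end{remark}

\begin{cor}\label{cor:ew}
Let $T\ge64$.
\begin{enumerate}
\item[(a)] Let $\X\subset\R^d$ be a convex body, let $f$ be convex and continuous, and let $\pi$ be uniform. Then EW has error at most $(4\sigma_B^2+9Md/B)/\sqrt T$.
\item[(b)] Let $\X$ be finite. Then any minimizer of the average of $BT$ sampled losses has error at most $(4\sigma_B^2+6M\log|\X|/B)/\sqrt T$. Also,
\[
\sigma^2_{BT}\le\frac{2\sigma_B^2+3M\log|\X|/B}{\sqrt T}.
\]
\end{enumerate}
\end{cor}

Part (a) has the form of the DecSPS bound, but its deterministic term is divided by $B$. We can therefore take $T=64$ and $B=K/64$. For example, if the losses are differentiable and $\mu$-strongly convex, then $\sigma_B^2\le\E\|\nabla f_\xi(x^*)-\nabla f(x^*)\|^2/(2\mu B)$. The error is then $O(1/K)$ with no knowledge of $\mu$.

\subsection{Removing the initial distribution}\label{sec:gt}
A general decision set carries no natural measure $\pi$. We now construct one from data. Assume that the losses take values in $[0,1]$ and that $x^*$ exists.

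\paragraph{The interpolated problem.} A Polyak step moves toward the set where the sampled loss is below a target. Draw $\xi\sim P$ and an independent target $U$ uniform on $[0,1]$, and define
\begin{equation}\label{eq:ideal}
C=\begin{cases}\{x\in\X:f_\xi(x)\le U\}&\text{if }f_\xi(x^*)\le U,\\ \X&\text{otherwise.}\end{cases}
\end{equation}
Every such set contains $x^*$, so the losses $\one\{x\notin C\}$ form an interpolated problem.

Let $\A$ be any map, possibly randomized, from finite sequences of subsets of $\X$ to points of $\X$. For independent copies $C_1,C_2,\dots$ of \eqref{eq:ideal}, its errors on this problem are
\[
r_k=\Prob\big(\A(C_1,\dots,C_k)\notin C_{k+1}\big),\qquad \bar r_m=\frac1m\sum_{k=0}^{m-1}r_k .
\]
We require nothing of $\A$ on other inputs, except that it returns some point.

\paragraph{The reduction.} We cannot form the sets \eqref{eq:ideal}, because we do not know which targets $x^*$ meets. The method of \emph{guessed targets} (GT) supposes that $x^*$ meets the same targets as the current output of $\A$, with rare exceptions.

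\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{GT}, with integer parameters $m,B\ge1$.
\begin{enumerate}
\item Draw $(\xi_k,U_k)$ for $k=1,\dots,m$, and fix the random seed of $\A$.
\item For each $\omega\in\{0,1\}^m$, define for $k=1,\dots,m$
\[
z_k^\omega=\A(C_1^\omega,\dots,C_{k-1}^\omega),\qquad b_k^\omega=\one\{f_{\xi_k}(z_k^\omega)\le U_k\}+\omega_k \pmod 2 .
\]
Set $C_k^\omega=\{f_{\xi_k}\le U_k\}$ if $b_k^\omega=1$, and $C_k^\omega=\X$ otherwise.
\item Let $\pi$ be the law of $z_k^\omega$ when $k$ is uniform on $\{1,\dots,m\}$ and the bits of $\omega$ are independent Bernoulli$(\frac1{m+1})$ variables.
\item Run EW from $\pi$ on $64$ fresh minibatches of size $B$, with $\gamma=B/48$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}[Main result]\label{thm:main}
For every problem with losses in $[0,1]$ and a minimizer, and for every $\A$, GT uses $m+64B$ samples and satisfies
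\[
\E f(\hat x)-f^*\le\frac12\,\sigma_B^2+\Big(2+\frac{3m}{B}\log(m+1)\Big)\bar r_m+\frac3{2B}.
\]
In particular, take $m=B\ge400$, so that $K=65B$. Then
\[
\E f(\hat x)-f^*\le\frac32\,\Loc_{\lfloor B/400\rfloor}(P)+\big(2+3\log(B+1)\big)\bar r_B+\frac3{2B}.
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. GT does not know $P$. Still, up to the interpolated error, it competes with every method that knows $P$ and has a fixed fraction of the samples. Both main terms are evaluated at the problem at hand.

\begin{remark}[Why few guesses are wrong]
The guarantee of $\A$ is one-sided: its output rarely misses a target that $x^*$ meets. Optimality supplies the other side. If the output often met targets that $x^*$ misses, it would be a better decision than $x^*$. The correct $\omega$ therefore has at most $2m\bar r_m$ ones on average, however large $f^*$ is.
\end{remark}

\begin{cor}\label{cor:quasi}
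In Theorem~\ref{thm:main}, let $\X\subseteq\R^d$ and all sublevel sets of the losses be closed and convex. Let $\A$ project a fixed $x^0\in\X$ onto the intersection of its inputs, returning $x^0$ if the intersection is empty. Then $r_k\le d/(k+1)$, and GT with $m=B$ has error
\[
\frac12\sigma_B^2+O\Big(\frac{d\log^2(B+1)}{B}\Big).
\]
\end{cor}

\begin{remark}[No bounded domain and no uniform convergence]
Corollary~\ref{cor:quasi} covers quasi-convex losses on all of $\R^d$. Its bound involves no Lipschitz constant and no distance to the solution. Empirical minimization can fail in this setting, even for $d=2$. Place $4^K$ points on the unit circle, and keep each independently with probability $1/2$. Let a loss be $0$ on the convex hull of the origin and the kept points, and $1$ elsewhere. With probability at least $1-e^{-2^K}$, some point of the circle has zero loss on all $K$ samples, although its error is $1/2$.
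\end{remark}

\subsection{The minimax error of a class}\label{sec:minimax}
Let $\mathcal C$ be any family of subsets of $\X$ with $\X\in\mathcal C$. Let $\mathcal P(\mathcal C)$ consist of all problems whose losses take values in $[0,1]$ and have their nonempty sublevel sets in $\mathcal C$. Write $R_K$ for the minimax error over $\mathcal P(\mathcal C)$ with $K$ samples. Write $R_K^{\rm int}$ for the minimax error over its interpolated members, and set $s_B=\sup_{P\in\mathcal P(\mathcal C)}\sigma_B^2(P)$.

\begin{thm}\label{thm:minimax}
There is an absolute constant $c$ with the following property. For every $\mathcal C$ and $B\ge1$, a single method with $65B$ samples has error at most
\[
\tfrac12\,\sigma_B^2(P)+c\log^2(B+1)\big(R_B^{\rm int}+1/B\big)\qquad\text{for every }P\in\mathcal P(\mathcal C).
\]
Moreover, for $K=65B$,
\[
\max\big\{R_K^{\rm int},\ \tfrac13s_{400K}\big\}\ \le\ R_K\ \le\ \tfrac12s_B+c\log^2(B+1)\big(R_B^{\rm int}+1/B\big).
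\]
\end{thm}

Neither main term of the first bound can be dropped. The noise term is forced by Theorem~\ref{thm:lower}. The interpolated term is forced because $\sigma_B^2=0$ on interpolated problems.

\section{Conclusions and Future Work}
The quantity that measures the neighborhood of SPS, taken at a batch size proportional to the budget, is a local lower bound for every stochastic optimization problem. For bounded losses it is also the only substantial cost beyond solving an interpolated feasibility problem.

These results concern samples. GT sums over exponentially many guesses, and we prove no new rate for DecSPS itself. We have not optimized the constants. It remains open whether the logarithms in Theorem~\ref{thm:minimax} can be removed, whether the upper bounds extend to heavy-tailed losses, and which nonconvex classes allow an efficient implementation.

\newpage
\appendix
\begin{center}\Large\textit{Supplementary Material}\end{center}
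Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:pre} collects two elementary lemmas. Appendices~\ref{app:lower}--\ref{app:minimax} prove the results in the order in which they were stated.

\section{Comparison with closely related work}\label{app:related}
\paragraph{Lower bounds.} Shalev-Shwartz et al.\ \cite{ssss} proved that learnability with bounded losses forces the empirical optimal value to converge. Their argument runs the learner on $o(\sqrt n)$ draws from a sample of size $n$, so that repeated draws are unlikely. It thus loses a polynomial in the sample size, as well as an additive term of order $n^{-1/2}$. Theorem~\ref{thm:lower} allows a number of draws proportional to $n$, has no additive term, and holds at each problem separately.

\paragraph{Reductions to the realizable case.} Hopkins et al.\ \cite{hopkins} run a realizable learner on all labelings of a sample and then validate its outputs. In general this multiplies the sample size by a factor of order $\varepsilon^{-2}$, where $\varepsilon$ is the target error. Reductions through compression \cite{dmy} give worst-case square root rates. Guessing the rounds on which a learner errs is an idea of Ben-David et al.\ \cite{bps}. Feeding it only the examples on which the comparator is correct appears in \cite{hmrst}. GT combines these two ideas with random targets. What makes its cost additive is the use of optimality to count wrong guesses, together with Theorem~\ref{thm:ew}.

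A two-term worst-case bound is known for multiclass classification \cite{cohen}. There the learner may leave the comparison class. In our setting it is compared with the best point of its own decision set, so neither result contains the other.

\paragraph{Exponential weights.} Comparing two temperatures, as in \eqref{eq:ew}, is Catoni's localization \cite{catoni}. Lemma~\ref{lem:taylor} is a form of generalized self-concordance \cite{bach}. The noise-free estimate in Corollary~\ref{cor:ew}(a) is standard in simulated annealing \cite{kalai}. Replacing variables one at a time in a log-partition function is Lindeberg's method; see \cite{chatterjee}. That method usually leaves an additive third-order error, whereas Lemma~\ref{lem:compare} trades the error for a constant factor in the noise. Finally, the bound $r_k\le d/(k+1)$ comes from scenario optimization \cite{calafiore}.

\section{Technical Preliminaries}\label{app:pre}
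Throughout, $g=f-f^*\ge0$ and $Z_i=f-f_{\xi_i}$ for independent $\xi_i\sim P$. Thus $\E Z_i(x)=0$ for every $x$. For $a\in[0,\infty)^n$, define
\[
G(a)=\E\sup_{x\in\X}\Big[\sum_{i=1}^na_iZ_i(x)-g(x)\Big].
\]
Let $u_m$ be the vector whose first $m$ coordinates equal $1/m$ and whose other coordinates vanish.

\begin{lem}\label{lem:G}
The function $G$ takes values in $[0,\infty]$. It is convex, symmetric and non-decreasing in each coordinate. Also $G(2a)\ge2G(a)$ and $G(u_m)=\sigma_m^2$.
\end{lem}
\begin{proof}
The supremum is bounded below by an integrable variable, so $G$ is well defined. It is convex as an average of suprema of affine functions, and symmetric because the $Z_i$ are i.i.d.

Fix all coordinates except $a_i$. Moving the expectation over $\xi_i$ inside the supremum shows that $G$ is smallest at $a_i=0$. A convex function on $[0,\infty)$ that is smallest at $0$ is non-decreasing. Since $G(0)=0$, this gives $G\ge0$, and convexity gives $G(a)\le\frac12G(2a)$.

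Finally, $\frac1m\sum_{i\le m}Z_i-g=f^*-f_\SC$ for a minibatch $\SC$ of size $m$.
\end{proof}

For a measurable $h:\X\to\R$ that is bounded above, set
\[
\Phi(h)=\log\int e^h\,d\pi,\qquad d\rho_h=e^{h-\Phi(h)}\,d\pi,\qquad \rho_h(v)=\int v\,d\rho_h.
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Phi(h+v)-\Phi(h)=\log\rho_h(e^v)\ge\rho_h(v).
\end{equation}

\begin{lem}\label{lem:taylor}
If $\osc v\le b$, then
\[
\tfrac12e^{-b}\Var_{\rho_h}(v)\le\Phi(h+v)-\Phi(h)-\rho_h(v)\le\tfrac12e^{b}\Var_{\rho_h}(v).
\]
\end{lem}
\begin{proof}
The function $\phi(t)=\Phi(h+tv)$ has $\phi'(0)=\rho_h(v)$ and $\phi''(t)=\Var_{\rho_{h+tv}}(v)$. For $t\in[0,1]$, the density $d\rho_{h+tv}/d\rho_h$ lies in $[e^{-b},e^b]$. Since $\Var_\rho(v)=\min_c\rho((v-c)^2)$, we get $e^{-b}\phi''(0)\le\phi''(t)\le e^b\phi''(0)$. Taylor's formula completes the proof.
\end{proof}

\section{The local risk}\label{app:lower}
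\subsection{Proof of Theorem~\ref{thm:lower}}
Since $f'=f-\sum_iW_iZ_i$ and $W$ is independent of the $\xi_i$,
\begin{equation}\label{eq:opt}
\E\inf f'=f^*-\E G(W).
\end{equation}

\paragraph{Upper bound.} For fixed $x$ we have $\E f'(x)=f(x)$. Returning a fixed near-minimizer of $f$ therefore shows that $\Loc_K(P)\le\E G(W)$.

The decreasing rearrangement of $W$ is uniform on the simplex with vertices $u_1,\dots,u_n$. It can thus be written as $\sum_mc_mu_m$, where $c$ is a random probability vector with $\E c_m=1/n$. Lemma~\ref{lem:G} gives
\[
\E G(W)\le\frac1n\sum_{m=1}^n\sigma_m^2<\infty.
\]

\paragraph{Lower bound, step 1: what the data reveal.} Given $W$, let $I_1,I_2,\dots$ be independent indices with law $W$. Let $N^{(j)}\in\mathbb Z_{\ge0}^n$ count how often each index occurs among the first $j$. By the Dirichlet integral, $N^{(j)}$ is uniform on
\[
\Lambda_j=\Big\{y\in\mathbb Z_{\ge0}^n:\sum_iy_i=j\Big\}.
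\]
The method sees $\xi_{I_1},\dots,\xi_{I_K}$. We also give it the indices, which can only help. Put $N=N^{(K)}$.

Given this information and the method's random seed, $W$ is Dirichlet with parameters $1+N_i$. The unseen $\xi_i$ still have law $P$ and are independent of $W$. Hence the conditional expectation of $f'(x)$ is
\[
f(x)-\sum_i\bar w_iZ_i(x),\qquad\text{where}\quad \bar w_i=\frac{1+N_i}{n+K}\,\one\{N_i\ge1\}\le\frac{2N_i}{n}.
\]
Evaluate this at $\hat x$ and bound it below by its infimum. Since $N$ is independent of the $\xi_i$, we obtain $\E f'(\hat x)\ge f^*-\E G(\bar w)$. With \eqref{eq:opt},
\begin{equation}\label{eq:bayes}
\Loc_K(P)\ge\E G(W)-\E G(\bar w).
\end{equation}

\paragraph{Step 2: comparison with the weights.} Define $\psi(j)=\E G(4N^{(j)}/n)$. The counts increase with $j$, so $\psi$ is non-decreasing by Lemma~\ref{lem:G}. The same lemma gives $\psi(K)\ge\E G(2\bar w)\ge2\,\E G(\bar w)$.

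Let $Y_i=\lfloor nW_i/4\rfloor$ and $J=\sum_iY_i$. For $y\in\Lambda_j$, the part of the simplex on which $Y=y$ is the translate by $4y/n$ of the set
\[
\Big\{t\in[0,4/n)^n:\ \sum_it_i=1-4j/n\Big\}.
\]
Its volume depends only on $j$. So, given $J=j$, the vector $Y$ is uniform on $\Lambda_j$ and has the law of $N^{(j)}$. Since $W\ge4Y/n$ in every coordinate,
\begin{equation}\label{eq:dom}
\E G(W)\ge\E G(4Y/n)=\E\psi(J)\ge\Prob(J\ge K)\,\psi(K)\ge2\,\Prob(J\ge K)\,\E G(\bar w).
\end{equation}

\paragraph{Step 3: the event $J\ge K$.} We have $J\ge H:=\#\{i:W_i\ge4/n\}$. Each event $\{W_i\ge4/n\}$ has probability
\[
p=(1-4/n)^{n-1}\ge\exp\Big(-\frac{4(n-1)}{n-4}\Big)\ge\frac7{400},
\]
where we used $n\ge400$. Two of these events occur together with probability $(1-8/n)^{n-1}\le p^2$. Hence $\E H\ge7K$ and $\Var H\le\E H$. By Chebyshev's inequality,
\[
\Prob(J<K)\le\frac{\E H}{(\E H-K)^2}\le\frac{7}{36K}<\frac14 .
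\]
Now \eqref{eq:dom} gives $\E G(\bar w)\le\frac23\E G(W)$. By \eqref{eq:bayes} and Jensen's inequality,
\[
\Loc_K(P)\ge\tfrac13\E G(W)\ge\tfrac13G(\E W)=\tfrac13\sigma_n^2.
\]
\hfill$\square$

\subsection{Proof of Remark~\ref{rem:neighbors}}
By \eqref{eq:opt}, $\E\inf f'\le f^*$. A minibatch of size $B$ from $P'$ has expected optimum $f^*-\E G(N^{(B)}/B)$.

Let $L_j=\#\{i:N_i^{(B)}\ge j\}$ for $j\ge1$. The vector $N^{(B)}/B$ is a mixture, with weights $L_j/B$, of the uniform vectors on these sets of indices. Lemma~\ref{lem:G} and concavity of $t^{1-a}$ give
\[
\E\,\sigma_B^2(P')\le\E G(N^{(B)}/B)\le\E\sum_{j:L_j\ge1}\frac{L_j}{B}\,\sigma^2_{L_j}\le\frac cB\sum_{j\ge1}(\E L_j)^{1-a}.
\]
For $j\le B$ we have $\Prob(N^{(B)}_i\ge j)=|\Lambda_{B-j}|/|\Lambda_B|\le(B/n)^j$. Thus $\E L_j\le B\cdot400^{1-j}$, and summing the geometric series proves the claim.\hfill$\square$

\section{Convergence of EW}\label{app:ew}
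Fix $x_0\in\X$ and subtract the mean-zero constant $f_\xi(x_0)-f(x_0)$ from each loss. This changes neither $f$, nor $\sigma_B^2$, nor the iterates. We may therefore assume $|Z_i|\le M$ in addition to $\osc Z_i\le M$. Put
\[
\eta=\frac\gamma B=\frac1{3M\sqrt T}.
\]

\subsection{The comparison lemma}
\begin{lem}\label{lem:compare}
For every measurable $h$ that is bounded above,
\[
\E\,\Phi\Big(h+\eta\sum_{i=1}^{BT}Z_i\Big)\le\E\,\Phi\Big(h+2\eta\sqrt T\sum_{i=1}^{B}Z_i\Big).
\]
\end{lem}
\begin{proof}
It suffices to treat $B=1$. In general, split the left sum into $B$ groups of $T$ terms and replace one group at a time, conditioning on the others and absorbing them into $h$.

Define $\Delta(x,y)=\E(Z_1(x)-Z_1(y))^2\ge0$ and
\[
V(h)=\E\Var_{\rho_h}(Z_1)=\frac12\iint\Delta(x,y)\,\rho_h(dx)\rho_h(dy).
\]
Since $\E\rho_h(Z_1)=0$, Lemma~\ref{lem:taylor} gives, for $s\ge0$,
\begin{equation}\label{eq:onestep}
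\tfrac12s^2e^{-sM}V(h)\le\E\Phi(h+sZ_1)-\Phi(h)\le\tfrac12s^2e^{sM}V(h).
\end{equation}

Let $w_j=\eta\sum_{i\le j}Z_i$ for $0\le j\le T$. By \eqref{eq:jensen},
\[
\frac{d\rho_{h+w_j}}{d\rho_h}=\frac{e^{w_j}}{\rho_h(e^{w_j})}\le e^{w_j-\rho_h(w_j)}.
\]
For fixed $x,y$, the variables $Z_i(x)+Z_i(y)-2\rho_h(Z_i)$ are independent, have mean zero, and lie in $[-2M,2M]$. Hoeffding's lemma yields
\[
\E\,e^{w_j(x)+w_j(y)-2\rho_h(w_j)}\le e^{2j\eta^2M^2}\le e^{2/9}.
\]
Integrating against $\frac12\Delta(x,y)\rho_h(dx)\rho_h(dy)$ gives $\E V(h+w_j)\le e^{2/9}V(h)$.

Apply the upper bound in \eqref{eq:onestep} at $h+w_j$ with $s=\eta$, and sum over $j=0,\dots,T-1$. Since $\eta M\le1/3$,
\[
\E\Phi(h+w_T)-\Phi(h)\le\tfrac12T\eta^2e^{5/9}V(h).
\]
The lower bound in \eqref{eq:onestep} with $s=2\eta\sqrt T$, for which $sM=2/3$, gives
\[
\E\Phi(h+2\eta\sqrt TZ_1)-\Phi(h)\ge2T\eta^2e^{-2/3}V(h).
\]
The lemma follows because $e^{11/9}<4$.
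\end{proof}

\subsection{Proof of Theorem~\ref{thm:ew}}
Let $w=\eta\sum_{i\le BT}Z_i$, where the sum runs over all samples used. Since $\beta=\eta BT$, we have $\rho^T=\rho_{w-\beta g}$. Inequality \eqref{eq:jensen} with $v=\beta g/2$ gives
\begin{equation}\label{eq:twotemp}
\frac\beta2\,\rho^T(g)\le\Phi(w-\beta g/2)-\Phi(w-\beta g).
\end{equation}
Since $w$ has mean zero, \eqref{eq:jensen} also gives $\E\Phi(w-\beta g)\ge\Phi(-\beta g)$.

It remains to bound the first term. Put $\theta=2\eta\sqrt T\,B=2\beta/\sqrt T$. Then $\theta\le\beta/4$ because $T\ge64$. For the minibatch $\SC=(\xi_1,\dots,\xi_B)$ we have, pointwise on $\X$,
\[
2\eta\sqrt T\sum_{i\le B}Z_i-\frac\beta2g=\theta(f^*-f_\SC)-\Big(\frac\beta2-\theta\Big)g\le\theta(f^*-f_\SC^*)-\frac\beta4g.
\]
Lemma~\ref{lem:compare} with $h=-\beta g/2$ therefore yields
\begin{equation}\label{eq:key}
\E\Phi(w-\beta g/2)\le\frac{2\beta}{\sqrt T}\,\sigma_B^2+\Phi(-\beta g/4).
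\end{equation}
Take expectations in \eqref{eq:twotemp} and multiply by $2/\beta$. This proves \eqref{eq:ew}.

For the comment after the theorem, note that $t\mapsto\rho_{-tg}(g)$ is non-increasing. Hence
\[
\Phi(-\beta g/4)-\Phi(-\beta g)=\int_{\beta/4}^\beta\rho_{-tg}(g)\,dt\le\tfrac34\beta\,\rho_{-\beta g/4}(g).
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ew}}
Recall that $1/\beta=3M/(B\sqrt T)$.

(a) The map $x\mapsto x^*+(x-x^*)/4$ sends $\X$ into itself and scales volume by $4^{-d}$. By convexity, it reduces $g$ by a factor of at least $4$. Hence $\int e^{-\beta g}d\pi\ge4^{-d}\int e^{-\beta g/4}d\pi$. The last term of \eqref{eq:ew} is at most $2d\log4/\beta\le9Md/(B\sqrt T)$.

(b) Let $\pi$ be uniform, so that $\max h\le\log|\X|+\Phi(h)$. Since $\Phi(-\beta g/4)\le0$, inequality \eqref{eq:key} gives
\[
\E\max(w-\beta g/2)\le\log|\X|+2\beta\sigma_B^2/\sqrt T.
\]
The left side is at least $\E\max(w-\beta g)=\beta\sigma^2_{BT}$, which proves the second claim. An empirical minimizer $\hat x$ satisfies $\beta g(\hat x)\le w(\hat x)-w(x^*)$, and so
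\[
\tfrac\beta2g(\hat x)\le\max(w-\beta g/2)-w(x^*).
\]
Taking expectations proves the first claim.\hfill$\square$

\section{Convergence of GT}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Step 1: two consequences of a small violation probability.} Fix $z\in\X$ and let $C$ be as in \eqref{eq:ideal}. Since $U$ is uniform and the losses lie in $[0,1]$,
\[
\nu(z):=\Prob(z\notin C)=\Prob\big(f_\xi(x^*)\le U<f_\xi(z)\big)=\E\big(f_\xi(z)-f_\xi(x^*)\big)_+.
\]
In particular,
\begin{equation}\label{eq:gap}
g(z)\le\nu(z).
\end{equation}
Using $|t|=2t_+-t$ and $g(z)\ge0$, we also get
\begin{equation}\label{eq:twosided}
\Prob\big(\one\{f_\xi(z)\le U\}\ne\one\{f_\xi(x^*)\le U\}\big)=\E|f_\xi(z)-f_\xi(x^*)|=2\nu(z)-g(z)\le2\nu(z).
\end{equation}

\paragraph{Step 2: the correct guess.} Let $C_k$ be the set \eqref{eq:ideal} formed from $(\xi_k,U_k)$, and let $z_k=\A(C_1,\dots,C_{k-1})$. Define $\omega^*\in\{0,1\}^m$ by
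\[
\omega_k^*=\one\{f_{\xi_k}(z_k)\le U_k\}+\one\{f_{\xi_k}(x^*)\le U_k\}\pmod2 .
\]
By induction on $k$,
\[
z_k^{\omega^*}=z_k,\qquad b_k^{\omega^*}=\one\{f_{\xi_k}(x^*)\le U_k\},\qquad C_k^{\omega^*}=C_k.
\]
The point $z_k$ is independent of $(\xi_k,U_k)$, and $\E\nu(z_k)=r_{k-1}$. Write $|\omega^*|=\sum_k\omega_k^*$ and $\bar g=\frac1m\sum_kg(z_k)$. Then \eqref{eq:gap} and \eqref{eq:twosided} give
\begin{equation}\label{eq:counts}
\E\bar g\le\bar r_m,\qquad \E|\omega^*|\le2m\bar r_m .
\end{equation}

\paragraph{Step 3: the mass of $\pi$.} In step 3 of GT, the string $\omega^*$ has probability
\[
q=\Big(\frac1{m+1}\Big)^{|\omega^*|}\Big(\frac m{m+1}\Big)^{m-|\omega^*|}\ge e^{-1}(m+1)^{-|\omega^*|}.
\]
Keeping only this string and applying Jensen's inequality,
\[
\int e^{-\beta g}d\pi\ge\frac qm\sum_{k=1}^me^{-\beta g(z_k)}\ge q\,e^{-\beta\bar g}.
\]

\paragraph{Step 4: conclusion.} Condition on steps 1--3 of GT. The minibatches of step 4 are fresh, so Theorem~\ref{thm:ew} applies with $M=2$, $T=64$, $\gamma=B/48$ and $\beta=4B/3$. Since $\int e^{-\beta g/4}d\pi\le1$, the conditional error is at most
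\[
\frac12\sigma_B^2+2\bar g+\frac3{2B}\big(1+|\omega^*|\log(m+1)\big).
\]
Taking expectations and using \eqref{eq:counts} proves the first bound. For the second, put $K'=\lfloor B/400\rfloor$. Monotonicity and Theorem~\ref{thm:lower} give $\sigma_B^2\le\sigma^2_{400K'}\le3\Loc_{K'}(P)$.\hfill$\square$

\begin{remark}[When no minimizer exists]\label{rem:nomin}
Replace $x^*$ in \eqref{eq:ideal} by a point whose gap is at most $\delta$. The right sides of \eqref{eq:gap} and \eqref{eq:twosided} increase by at most $\delta$. So Theorem~\ref{thm:main} holds with $\bar r_m+\delta$ in place of $\bar r_m$. GT itself does not depend on this point.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:quasi}}
Let $z$ be the projection of $x^0$ onto $C_1\cap\dots\cap C_{k+1}$, and let $O$ be the open ball with center $x^0$ and radius $\|z-x^0\|$. The convex sets $O,C_1,\dots,C_{k+1}$ have empty intersection. By Helly's theorem, so does some subfamily of at most $d+1$ of them. This subfamily includes $O$, because every $C_i$ contains $x^*$. It therefore includes at most $d$ of the $C_i$.

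Deleting any other $C_i$ leaves the projection equal to $z$, which lies in $C_i$. So at most $d$ of the $k+1$ constraints are violated when left out. By exchangeability, $r_k\le d/(k+1)$. Hence $\bar r_B\le d(1+\log B)/B$, and Theorem~\ref{thm:main} gives the claim.\hfill$\square$

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\paragraph{Lower bound.} Clearly $R_K\ge R_K^{\rm int}$. If $P\in\mathcal P(\mathcal C)$, then every perturbation $P'$ in Definition~\ref{def:loc} also belongs to $\mathcal P(\mathcal C)$. Thus $R_K\ge\Loc_K(P)\ge\sigma^2_{400K}(P)/3$. Now take the supremum over $P$.

\paragraph{Upper bound.} Call a distribution $Q$ on $\mathcal C$ \emph{feasible} if some point belongs to almost every sampled set. The losses $\one\{x\notin C\}$ with $C\sim Q$ then form an interpolated problem in $\mathcal P(\mathcal C)$ with optimal value $0$. So there is a method $\A_B$, using $B$ samples, whose violation probability is at most $r:=R_B^{\rm int}+1/B$ for every feasible $Q$.

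We define $\A$ on $k$ inputs, for $1\le k<B$, by diluting them. Let $p=k/(2B)$. Mark each of $B$ positions independently with probability $p$, conditioned on there being at most $k$ marks. Fill the marked positions with successive inputs and the other positions with $\X$, and run $\A_B$. On the empty sequence, or on inputs outside $\mathcal C$, return a fixed point.

Without the conditioning, the input of $\A_B$ would be an i.i.d.\ sample from the feasible distribution $pQ+(1-p)\delta_\X$. The violation probability of any point under this distribution is $p$ times its violation probability under $Q$. By Markov's inequality, the conditioning event has probability at least $1/2$. Therefore, for every feasible $Q$,
\[
r_k\le\frac{2r}p=\frac{4Br}k\quad(1\le k<B),\qquad\text{and so}\qquad \bar r_B\le\frac1B+4r(1+\log B).
\]
For $P\in\mathcal P(\mathcal C)$, the law of \eqref{eq:ideal} is feasible whichever reference point is used. Apply Theorem~\ref{thm:main} with $m=B$, using Remark~\ref{rem:nomin} with $\delta\to0$ if no minimizer exists. This proves the bound for each $P$. Taking the supremum over $P$ proves the bound on $R_K$.\hfill$\square$

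\end{document}
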